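# Range-Free Rates for Local Policies in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning, each agent often has to act on the states of the agents within some distance $r$. Guarantees for such policies usually assume that the rest of the network has little influence, or that all interactions are weak. We show that neither is needed. Consider agents on a $d$-dimensional lattice that interact through weighted sums, with weights bounded by an arbitrary nonincreasing function of distance with bounded total mass. Under a Dobrushin condition on the total influence, the best $r$-local policy is within $O(r^{-d/\max\{4,d+1\}})$ of the centralized optimum. The bound is uniform in the number of agents and in the range of the interactions, and we prove a matching lower bound in every dimension. The upper bound follows from a result for arbitrary networks, which controls the loss by the number of bits needed to describe the influence crossing a partition. For a known model, a polynomial-time planning step followed by Natural Policy Gradient attains the optimal rate.

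## 1 Introduction

Many sequential decision problems involve a large number of agents that share an objective and affect one another. In an optimal policy, every action may depend on the state of the whole network. Scalable methods for multi-agent reinforcement learning (MARL) let each agent observe only the agents within distance $r$. We call the resulting loss of reward per agent the *localization error*.

One line of work relies on spatial decay of correlations (Gamarnik et al., 2014; Qu et al., 2019; Lin et al., 2021; Chakraborty et al., 2026). Alfano and Rebeschini (2021) allow every agent to influence every other, under a Dobrushin condition with exponential weights of rate $\beta\ge0$. Their guarantee for decentralized Natural Policy Gradient (NPG) does not depend on the number of agents. It contains a bias term, whose size is assumed, and a term of order $e^{-\beta r}$, which is small only when $r$ exceeds the interaction range $1/\beta$. Zhang et al. (2023) ask how large the gap to the centralized optimum is, and bound it for nearest-neighbor dynamics with entropy regularization. Shin et al. (2023) treat linear-quadratic systems.

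A second line of work assumes that every single interaction is weak. Mondal et al. (2022) show that local policies are near-optimal under uniform mean-field interactions. Jackson and Lacker (2023) allow heterogeneous interactions when costs are convex and dynamics are uncoupled.

Neither approach covers a system with strong interactions between neighbors and substantial interactions at distance $r$ and beyond. The distant agents cannot be ignored. Their effect also need not average out, because local interactions can make large groups move together.

In this paper, we determine the worst-case localization error for such systems. On the $d$-dimensional lattice, over all interaction ranges, it is of order

$$r^{-1/4}\ (d=1),\qquad r^{-1/2}\ (d=2),\qquad r^{-d/(d+1)}\ (d\ge3).$$

The observation radius needed for a given accuracy therefore depends neither on the size of the network nor on how far influence reaches. No regularization, convexity, symmetry between agents, or regularity of the optimal policy is required.

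The method is to divide the network into blocks and let each block announce in advance what effect it will have on the others. Concentration of measure makes such an announcement cheap to honor whenever it can be described with few bits per agent. The effect itself may be large.

Several ingredients have precedents. Announced trajectories are used in distributed predictive control (Farina and Scattolini, 2012), and announced influences in multi-agent planning (Witwicki and Durfee, 2010). Our comparison with the centralized optimum is an information relaxation in the sense of Brown et al. (2010). Low metric entropy as a source of mean-field behavior goes back to Chatterjee and Dembo (2016). Our coding scheme uses an energy decrement as in Frieze and Kannan (1999), and one of our lower bounds follows the random-field argument of Imry and Ma (1975).

Section 2 gives the model. Section 3 states the bound for arbitrary networks. Section 4 gives the sharp rates and the algorithm. The proofs are in the Appendix.

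## 2 Setting

Let $\mathcal K$ be a set of $K$ agents. Agent $k$ has finite state and action spaces $\mathcal S_k$ and $\mathcal A_k$. Write $z_k=(s_k,a_k)\in\mathcal Z_k=\mathcal S_k\times\mathcal A_k$ and $\mathcal Z=\prod_k\mathcal Z_k$, and assume $|\mathcal Z_k|\le q$. The transition probability is $P(s'|z)=\prod_kP_k(s'_k|z)$, and the rewards are $R_k:\mathcal Z_k\to[0,1]$. The initial distribution $\mu$ is a product distribution, for instance a point mass. With $\gamma\in(0,1)$ and $R(z)=\sum_kR_k(z_k)$, the value of a policy is

$$V^\pi=\frac1K\,\mathbb E\sum_{t\ge0}\gamma^tR(z(t)).$$

Let $V^\star$ be the maximum over all centralized policies.

When $\mathcal K\subset\mathbb Z^d$, let $|k-j|$ be the $\ell_\infty$ distance. A policy is *$r$-local* if each agent's action is a function of the time, the history of the agents within distance $r$, and a random seed common to all agents. Our lower bound holds for this whole class. Our upper bound needs only deterministic functions of the time and the current nearby states.

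### 2.1 Model Assumptions

**Assumption 1 (Bounded Total Influence).** There is a nonnegative matrix $C$ such that

$$TV\big(P_k(\cdot|z),P_k(\cdot|z')\big)\le\sum_jC_{kj}\mathbf 1\{z_j\ne z'_j\}$$

for all $k,z,z'$, and the vector $\ell=\sum_{t\ge0}\gamma^t(C^\top)^t\mathbf 1$ has entries at most $\Lambda$.

The number $\ell_j$ is the total discounted influence of agent $j$. It satisfies

$$\ell_j=1+\gamma\sum_kC_{kj}\ell_k.\tag{1}$$

If the column sums of $C$ are at most $\rho<1/\gamma$, one can take $\Lambda=1/(1-\gamma\rho)$. The assumption makes no reference to distance.

**Assumption 2 (Additive Interactions of Arbitrary Range).** We have $\mathcal K=\{1,\dots,n\}^d$ and

$$P_k(\cdot|z)=F_k\Big(\cdot\,\Big|\,z_k,\ \sum_{j\ne k}\phi_{kj}(z_j)\Big).$$

The features $\phi_{kj}$ take values in a Euclidean space of any dimension, and $TV(F_k(\cdot|z_k,h),F_k(\cdot|z_k,h'))\le\|h-h'\|$. Moreover, $\|\phi_{kj}(\cdot)\|\le\psi(|k-j|)$ for a nonincreasing function $\psi$ with

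$$\sum_{x\in\mathbb Z^d\setminus\{0\}}\psi(|x|)\le\kappa .$$

The functions $F_k$ and $\phi_{kj}$ may all be different, and $\psi$ may depend on $n$. The assumption covers averages over neighborhoods of any radius, normalized power laws with any exponent, mean-field interactions with bounded non-uniform weights, and sums of these. Almost all the mass of $\psi$ may lie beyond distance $r$.

Appendix A shows that every lattice model satisfying the condition of Alfano and Rebeschini (2021) with $\beta>0$ satisfies both assumptions. Appendix D.3 shows that neither additivity nor the monotone bound can be dropped.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d,q,\gamma,\Lambda,\kappa$.

## 3 Planning Against a Reference Path

This section uses only Assumption 1. Partition $\mathcal K$ into blocks. For a block $B$, write $z=(z_B,z_{-B})$.

**Definition 3.** A *penalty* for $B$ is a pseudometric $D_B$ on $\mathcal Z_B$ such that

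$$\gamma\sum_{k\notin B}\ell_k\max_{z_{-B}}TV\big(P_k(\cdot|x,z_{-B}),P_k(\cdot|x',z_{-B})\big)\le D_B(x,x')\le\gamma\sum_{j\in B:\,x_j\ne x'_j}\ \sum_{k\notin B}\ell_kC_{kj}.\tag{2}$$

The left side of (2) is itself a penalty. It measures how different $x$ and $x'$ look from outside the block. Set $D(z,z')=\sum_BD_B(z_B,z'_B)$. By (1), $D_B\le(\Lambda-1)|B|$.

A *reference path* is a deterministic sequence $y=(y(t))_{t\ge0}$ in $\mathcal Z$. It defines a separate Markov decision process (MDP) for each block, with discount $\gamma$ and the following transition probability and reward at time $t$:

$$\prod_{k\in B}P_k\big(\cdot\,|\,z_B,y_{-B}(t)\big),\qquad\sum_{k\in B}R_k(z_k)-D_B\big(z_B,y_B(t)\big).$$

Each block thus plans as if the others followed the path, and pays for its own visible deviations. Let $W^y_t(s)$ be the sum over blocks of the optimal values of these MDPs from time $t$ and state $s$. Define

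$$\Phi(y)=\frac1K\,\mathbb E_{s\sim\mu}W^y_0(s).$$

We allow the partition and its penalties to depend on a random index $\sigma$ with finitely many values, and then write $D_\sigma$ and $\Phi_\sigma$. We write $\mathrm{Ent}$ for Shannon entropy in nats.

**Definition 4.** A pair $(\alpha,I)$ is *achievable* if there are maps $\chi_\sigma:\mathcal Z\to\mathcal Z$ such that, for every random $z\in\mathcal Z$ independent of $\sigma$,

$$\mathbb E\,D_\sigma(z,\chi_\sigma(z))\le\alpha K,\qquad\mathrm{Ent}(\chi_\sigma(z)\,|\,\sigma)\le IK.$$

For a fixed partition, this says that $e^{IK}$ balls of $D$-radius $\alpha K$ cover $\mathcal Z$.

**Theorem 5.** *Let Assumption 1 hold.*

*(a) Fix a partition, penalties and a reference path $y$. Suppose that each block $B$ follows a Markov policy that is $\zeta|B|$-optimal in its own MDP from every time and state. Then the joint policy $\pi$ satisfies, in the true system,*

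$$V^\pi\ge\Phi(y)-\frac{\zeta}{1-\gamma}.$$

*(b) Let the pairs $(\alpha_i,I_i)$, $i\ge0$, be achievable, with $I_i=0$ for all large $i$. Then*

$$V^\star-\max_{\sigma,y}\Phi_\sigma(y)\le\frac1{1-\gamma}\Bigg(4\sum_{i\ge0}\gamma^i\alpha_i+\Lambda\sqrt{\frac12\sum_{i\ge0}I_i}\Bigg).$$

With constant maps $\chi_\sigma$, Theorem 5 gives the usual truncation bound, in which the error is proportional to the total influence crossing the partition. For nearest-neighbor dynamics and cubes of side $r$, this is $O(1/r)$. The general statement is useful even when nearly all the influence crosses the partition.

## 4 Range-Free Rates

Let $\mathcal E(r)$ be the supremum of

$$V^\star-\sup_{\pi\ r\text{-local}}V^\pi$$

over all $n$ and all models satisfying Assumptions 1 and 2 with given $d,q,\gamma,\Lambda,\kappa$.

**Theorem 6.** *Let $d\ge1$, $q\ge8$, $\gamma\in(0,1)$, $\Lambda>1$ and $\kappa>0$. For all $r\ge1$,*

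$$\mathcal E(r)\asymp r^{-d/\max\{4,\,d+1\}}.$$

*The upper bound holds for every $q$. The lower bound holds with features of dimension at most two.*

The exponent comes from Lemma 12, which shows that the influence leaving a cube of side $r$ can be described to accuracy $\alpha$ with about $\alpha^{-\max\{2,d-1\}}$ bits. Theorem 5 then gives an error of order

$$\alpha+\sqrt{r^{-d}\alpha^{-\max\{2,d-1\}}},$$

and we optimize over $\alpha$.

The worst case changes at $d=3$. Below this dimension, it involves two distant regions that must agree on many bits through links of length about $r$. Above it, the worst case consists of chains of links of length about $r^{1/(d+1)}$.

The policy in Theorem 6 can be computed in polynomial time. We assume that $\mu$, the rewards, $C$, $\psi$ and the features are given explicitly, and that each $F_k$ can be evaluated in polynomial time.

> **Algorithm 1: NPG with a reference path**
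>
> **Input:** the model, a radius $r$, a number of iterations $T$.
>
> 1. Round $r$ down to a power of two. For each shift $\sigma$ of the grid of side $r$, compute an eventually constant path $y_\sigma$ as in Appendix E.
> 2. Keep the shift and path with the largest $\Phi_\sigma(y_\sigma)$.
> 3. In each block separately, run $T$ iterations of exact tabular softmax NPG on the block's MDP.

**Theorem 7.** *Let Assumptions 1 and 2 hold. With the step size given in Appendix E, Algorithm 1 returns an $r$-local policy $\pi^{(T)}$ such that*

$$\mathbb E\big[V^\star-V^{\pi^{(T)}}\big]\le\frac{2\Lambda}{(1-\gamma)^3T}+\underbrace{c\,r^{-d/\max\{4,d+1\}}}_{\text{localization error}},$$

*where $c$ depends only on $d,q,\gamma,\Lambda,\kappa$. For fixed $r$ and fixed values of these parameters, the running time is polynomial in $K$, $T$ and the feature dimension.*

In particular, these models admit a randomized polynomial-time approximation scheme, with additive error, for the centralized optimum. Step 1 is a centralized offline computation, and the degree of its running time depends on $r$. Step 3 needs no communication between blocks.

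**Remark 8.** The closest works are Alfano and Rebeschini (2021) and Zhang et al. (2023). Our results differ from theirs as follows.

1. (Decay of correlation) Our constants do not depend on a decay rate or an interaction range. We make no decay assumption on policies.
2. (Optimality) We compare with the unregularized centralized optimum, with no bias term or distribution mismatch coefficient.
3. (Sharpness) The rate is optimal over the class. It can be better for a particular $\psi$. The models in our lower bound have a range that grows with $r$, so they do not conflict with results for a fixed decay rate.
4. (Information) Those works learn stationary policies from samples. We assume a known model, and our policies use a clock.

## 5 Conclusion

Local policies can be near-optimal even when distant agents have a large influence. It is enough that this influence has a short description. For additive interactions on a lattice, this gives a localization error that is uniform in the number of agents and the interaction range, and optimal in every dimension. Two questions remain open: whether the reference path can be learned efficiently from trajectories, and whether it can be computed at a cost per agent that is independent of $K$.

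## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR* 22. arXiv:1908.00261.
- C. Alfano, P. Rebeschini (2021). Dimension-free rates for natural policy gradient in multi-agent reinforcement learning. arXiv:2109.11692.
- S. Arora (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45.
- S. Arora, D. Karger, M. Karpinski (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- D. Brown, J. Smith, P. Sun (2010). Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58.
- S. Chakraborty, A. K. Rege, C. Monteleoni, L. Chen (2026). A unified framework for locality in scalable MARL. arXiv:2602.16966.
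- S. Chatterjee, A. Dembo (2016). Nonlinear large deviations. *Adv. Math.* 299.
- M. Farina, R. Scattolini (2012). Distributed predictive control: a non-cooperative algorithm with neighbor-to-neighbor communication for linear systems. *Automatica* 48.
- A. Frieze, R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica* 19.
- D. Gamarnik, D. Goldberg, T. Weber (2014). Correlation decay in random decision networks. *Math. Oper. Res.* 39.
- Y. Imry, S. Ma (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35.
- J. Jackson, D. Lacker (2023). Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901.
- D. Koller, N. Megiddo, B. von Stengel (1994). Fast algorithms for finding randomized strategies in game trees. *STOC*.
- Y. Lin, G. Qu, L. Huang, A. Wierman (2021). Multi-agent reinforcement learning in stochastic networked systems. arXiv:2006.06555.
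- W. U. Mondal, V. Aggarwal, S. Ukkusuri (2022). On the near-optimality of local policies in large cooperative multi-agent reinforcement learning. arXiv:2209.03491.
- G. Qu, A. Wierman, N. Li (2019). Scalable reinforcement learning for multi-agent networked systems. arXiv:1912.02906.
- D. Russo, J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- S. Shin, Y. Lin, G. Qu, A. Wierman, M. Anitescu (2023). Near-optimal distributed linear-quadratic regulator for networked systems. *SIAM J. Control Optim.* 61.
- S. Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.
- S. Witwicki, E. Durfee (2010). Influence-based policy abstraction for weakly-coupled Dec-POMDPs. *ICAPS*.
- Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, A. Wierman (2023). Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116.

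## A Exponential Decay as a Special Case

Let $\mathcal K=\{1,\dots,n\}^d$, and suppose that $\sum_je^{\beta|k-j|}C_{kj}\le\rho<1/\gamma$ for all $k$, with $\beta>0$. By induction and the triangle inequality, $(C^t)_{kj}\le\rho^te^{-\beta|k-j|}$. Set $G=\sum_{x\in\mathbb Z^d}e^{-\beta|x|}$. Then Assumption 1 holds with $\Lambda=G/(1-\gamma\rho)$.

Take orthonormal vectors $e_{j,x}$ and let $\phi_{kj}(x)=\lambda e^{-\beta|k-j|/2}e_{j,x}$. If $z_k=z'_k$, Cauchy–Schwarz gives

$$TV\big(P_k(\cdot|z),P_k(\cdot|z')\big)\le\rho\sum_{j:\,z_j\ne z'_j}e^{-\beta|k-j|}\le\frac{\rho\sqrt G}{\lambda}\Big\|\sum_{j\ne k}\big(\phi_{kj}(z_j)-\phi_{kj}(z'_j)\big)\Big\|.$$

For fixed $z_k$, the kernel is thus a Lipschitz function of the feature sum. Extend it to the whole space by Kirszbraun's theorem and project onto the probability simplex. With $\lambda=\rho\sqrt{qG}$, this gives a function $F_k$ as in Assumption 2.

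## B Proof of Theorem 5

### B.1 Preliminary Lemmas

Call a function of $s$ *$\ell$-Lipschitz* if changing the coordinate $s_k$ changes it by at most $\ell_k$. Write $pf$ for the mean of $f$ under $p$. If $f$ is $\ell$-Lipschitz and $p,p'$ are product distributions, coupling the coordinates separately gives

$$|pf-p'f|\le\sum_k\ell_k\,TV(p_k,p'_k).\tag{3}$$

For $x\in\mathcal Z$, define the kernel $P^x(\cdot|z)=\prod_B\prod_{k\in B}P_k(\cdot|z_B,x_{-B})$. Note that $P^z(\cdot|z)=P(\cdot|z)$. Change $x$ to $x'$ one block at a time, and use (3) and the left side of (2). For $\ell$-Lipschitz $f$, this gives

$$\gamma\,\big|P^xf(z)-P^{x'}f(z)\big|\le D(x,x').\tag{4}$$

Adding the Bellman equations of the blocks gives, with $z=(s,a)$,

$$W^y_t(s)=\max_a\Big\{R(z)-D(z,y(t))+\gamma P^{y(t)}W^y_{t+1}(z)\Big\}.\tag{5}$$

**Lemma 9.** *Each $W^y_t$ is $\ell$-Lipschitz, and*

$$\|W^y_t-W^{y'}_t\|_\infty\le2\sum_{i\ge0}\gamma^iD\big(y(t+i),y'(t+i)\big).$$

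**Proof.** Value iteration from zero converges to $W^y$. For the first claim, it therefore suffices to show that the right side of (5) is $\ell$-Lipschitz whenever $W^y_{t+1}$ is.

Fix $a$ and change $s_j$, where $j\in B$. The first term changes by at most $1$. The second changes by at most $\gamma\sum_{k\notin B}\ell_kC_{kj}$, by the triangle inequality and (2). In the third, only the factors with $k\in B$ change, so (3) bounds its change by $\gamma\sum_{k\in B}\ell_kC_{kj}$. By (1), these bounds sum to $\ell_j$.

By (4) and (5),

$$\|W^y_t-W^{y'}_t\|_\infty\le2D(y(t),y'(t))+\gamma\|W^y_{t+1}-W^{y'}_{t+1}\|_\infty.$$

Iterating proves the second claim. ∎

In particular, $\Phi$ is continuous on the compact space of paths and attains its maximum. The next lemma is a special case of a result of Russo and Zou (2016).

**Lemma 10.** *Let $(X_y)$ be a finite family of random variables with $\mathbb Ee^{\lambda X_y}\le e^{\lambda^2v/2}$ for all $\lambda>0$. For any random index $Y$, we have $\mathbb EX_Y\le\sqrt{2v\,\mathrm{Ent}(Y)}$.*

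**Proof.** Let $p$ be the law of $Y$. Then

$$\mathbb E\big[p(Y)e^{\lambda X_Y}\big]\le\sum_yp(y)\,\mathbb Ee^{\lambda X_y}\le e^{\lambda^2v/2}.$$

Jensen's inequality gives $\lambda\mathbb EX_Y\le\mathrm{Ent}(Y)+\lambda^2v/2$. Optimize over $\lambda$. ∎

### B.2 Main Result

**Part (a).** In the block MDPs, the total value of $\pi$ is at least $W^y_t-\zeta K$ at time $t$, and at most $W^y_{t+1}$ at time $t+1$. Hence

$$\begin{aligned}W^y_t(s)-\zeta K&\le\mathbb E_{a\sim\pi_t(\cdot|s)}\big[R(z)-D(z,y(t))+\gamma P^{y(t)}W^y_{t+1}(z)\big]\\&\le\mathbb E_{a\sim\pi_t(\cdot|s)}\big[R(z)+\gamma PW^y_{t+1}(z)\big].\end{aligned}$$

The second inequality is (4) with $x=y(t)$ and $x'=z$. Iterating along the true dynamics proves (a).

**Part (b).** Let $Y=(z(t))_{t\ge0}$ be the trajectory of an optimal centralized policy, independent of $\sigma$. Put $p_0=\mu$ and $p_{t+1}=P(\cdot|z(t))$. We use the realized trajectory as the reference path, and omit $\sigma$ from the notation for $W$.

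Choosing $a=a(t)$ in (5) makes the penalty vanish, so

$$W^Y_t(s(t))\ge R(z(t))+\gamma\,p_{t+1}W^Y_{t+1}.$$

Multiply by $\gamma^t$ and sum. For every realization,

$$\sum_t\gamma^tR(z(t))\le K\Phi_\sigma(Y)+\sum_t\gamma^tX_t^Y,\qquad X^y_t:=W^y_t(s(t))-p_tW^y_t.\tag{6}$$

Fix $t$. Let $\chi^i_\sigma$ be maps achieving $(\alpha_i,I_i)$, and define $\hat Y(t+i)=\chi^i_\sigma(z(t+i))$ for $i\ge0$. Maps with $I_i=0$ are constant, so $\hat Y$ takes finitely many values. By Lemma 9,

$$\mathbb EX^Y_t\le\mathbb EX^{\hat Y}_t+4K\sum_i\gamma^i\alpha_i.$$

Condition on $\sigma$ and on $z(0),\dots,z(t-1)$. Then $s(t)$ has the product law $p_t$. By Lemma 9 and the bounded differences inequality (Boucheron et al., 2013), each $X_t^y$ with $y$ fixed satisfies the hypothesis of Lemma 10 with $v=K\Lambda^2/4$.

Apply that lemma conditionally and then use Jensen's inequality. Conditioning reduces entropy, and entropy is subadditive, so

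$$\mathbb EX^{\hat Y}_t\le\Lambda\sqrt{\tfrac K2\,\mathrm{Ent}(\hat Y|\sigma)}\le K\Lambda\sqrt{\tfrac12\textstyle\sum_iI_i}.$$

Taking expectations in (6) proves (b). ∎

## C Proof of the Upper Bound in Theorem 6

We may assume that $r$ is a power of two. We may also assume $n>r$, since otherwise an optimal policy is $r$-local.

Let $\sigma$ be uniform on $\{0,\dots,r-1\}^d$. The blocks are the intersections of $\mathcal K$ with the cubes of the grid of side $r$ shifted by $\sigma$. For $k\notin B$, define the *message* $m_{Bk}(z)=\sum_{j\in B}\phi_{kj}(z_j)$.

Let $D_B$ be the largest pseudometric bounded by both the right side of (2) and

$$\Lambda\sum_{k\notin B}\|m_{Bk}(x)-m_{Bk}(x')\|.\tag{7}$$

The left side of (2) is a pseudometric bounded by both, so $D_B$ is a penalty. It can be computed by shortest paths on $\mathcal Z_B$.

For each power of two $L$, at least $L^d$ lattice points satisfy $L/2<|x|\le L$. Monotonicity of $\psi$ therefore gives

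$$\sum_{L=1,2,4,\dots}L^d\psi(L)\le\kappa.\tag{8}$$

### C.1 Preliminary Lemmas

The first lemma gives a code whose length is controlled by the squared norm that it removes.

**Lemma 11.** *Let $\Gamma$ be a positive semidefinite quadratic form on a Euclidean space, with trace at most $\tau$, and let $\theta>0$. There is a binary prefix code that assigns to each vector $v$ a codeword determining a vector $\hat v$, such that*

$$\Gamma(v-\hat v)\le\frac{2\tau}\theta,\qquad\|v-\hat v\|\le\|v\|,\qquad\text{length}\le1+7\theta\big(\|v\|^2-\|v-\hat v\|^2\big).$$

**Proof.** Order the eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. For $i\ge0$, let $E_i$ be spanned by the eigenvectors with indices in $[2^i,2^{i+1})$. Fix a $\frac12$-net of the unit sphere of $E_i$ with at most $5^{2^i}$ points.

Start with residual $v$. Suppose that the projection of the residual on some $E_i$ has squared norm greater than $2^i/\theta$. Choose a net point $e$ within $\frac12$ of the direction of this projection, so that their inner product is at least $\frac78$. Subtract $\sqrt{2^i/\theta}\,e$ from the residual. Its squared norm falls by at least $\frac34\,2^i/\theta$. Record a continuation bit, $i$ in unary, and $e$. This takes at most $i+2+3\cdot2^i\le5\cdot2^i$ bits.

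Repeat until no such $i$ exists, and then record a stop bit. Let $\hat v$ be the sum of the subtracted vectors. The last two claims follow. At termination,

$$\Gamma(v-\hat v)\le\sum_i\lambda_{2^i}\,2^i/\theta\le2\tau/\theta.\qquad∎$$

**Lemma 12.** *Let $\nu=\max\{2,d-1\}$. There is a constant $c\lesssim1$ such that $(c\alpha,\ c\,r^{-d}\alpha^{-\nu})$ is achievable for every $\alpha\in(0,1]$.*

**Proof.** Identify $z$ with its indicator vector in $\bigoplus_j\mathbb R^{\mathcal Z_j}$, so that $\|z\|^2=K$. Extend each $\phi_{kj}$ linearly to $\mathbb R^{\mathcal Z_j}$.

*Step 1: scales and active cubes.* For a power of two $L<r$, say that a pair $(k,j)$ has scale $L$ if $L\le|k-j|<2L$, and put $w_L=L^d\psi(L)$. Pairs with $|k-j|\ge r$ have scale $r$. We put $w_r=\sum_{L\ge r}L^d\psi(L)$, the sum being over powers of two. By (8), $\sum_Lw_L\le\kappa$.

Consider the cubes $Q$ of the unshifted dyadic grid that meet $\mathcal K$ and have side $L\in[\alpha r,r]$. There are $\lesssim K/L^d$ of side $L$. Call $Q$ *active* if it is within distance $2L$ of a boundary hyperplane of the shifted grid. Then:

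- $Q$ is active with probability $\lesssim L/r$;
- the ancestors of an active cube, up to side $r$, are active;
- if $j\in Q$, and $(k,j)$ has scale $L$ and joins different blocks, then $Q$ is active.

*Step 2: a quadratic form for each cube.* For $Q$ of side $L$ and a vector $v$ on $Q$, let

$$T_{kB}v=\sum_{j\in Q\cap B:\ (k,j)\text{ has scale }L}\phi_{kj}v_j,\qquad e_{Q,\sigma}(v)=\sum_k\sum_{B\not\ni k}\|T_{kB}v\|.$$

Let $b_k$ be the maximum of $\psi(|k-j|)$ over those $j\in Q$ for which $(k,j)$ has scale $L$. Omit any $k$ for which there is no such $j$ or $b_k=0$. Put $A=\sum_kb_k$. For each power of two $L'\ge L$, there are $\lesssim(L')^d$ agents within distance $2L'$ of $Q$. Hence $A\lesssim w_L$.

The cube $Q$ meets at most $2^d$ blocks, so Cauchy–Schwarz gives

$$e_{Q,\sigma}(v)^2\le2^dA\sum_k\sum_{B\not\ni k}b_k^{-1}\|T_{kB}v\|^2.$$

The squared Frobenius norms of the maps $T_{kB}$ sum over $B$ to at most $qL^db_k^2$. The right side is therefore a quadratic form with trace at most $2^dqA^2L^d$.

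Let $\Gamma_Q$ be the mean of this form over $\sigma$, conditional on $Q$ being active. It does not depend on $\sigma$. Since $e_{Q,\sigma}=0$ when $Q$ is inactive,

$$\operatorname{tr}\Gamma_Q\lesssim w_L^2L^d,\qquad\mathbb E_\sigma e_{Q,\sigma}(v)\lesssim\frac Lr\sqrt{\Gamma_Q(v)}.\tag{9}$$

*Step 3: the code.* Start from $v^{(2r)}=z$ and process the scales from $L=r$ downward. On each cube $Q$ of side $L$, apply Lemma 11 to the restriction of $v^{(2L)}$, with the form $\Gamma_Q$ and

$$\theta_L=\frac{L^{2-d}}{(\alpha r)^2}.$$

Let $v^{(L)}$ be the resulting residual, and let $\Delta_Q\ge0$ be the decrease of its squared norm on $Q$. None of these objects depends on $\sigma$. Telescoping over the scales gives $\sum_Q\Delta_Q\le K$.

Given $\sigma$, we retain only the codewords of the active cubes. They determine $z-v^{(L)}$ on every active cube of side $L$. They therefore determine

$$\hat m_{Bk}=\sum_{\alpha r\le L\le r}\ \sum_{j\in B:\ (k,j)\text{ has scale }L}\phi_{kj}\big(z-v^{(L)}\big)_j,\qquad k\notin B.$$

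Let $\chi_\sigma(z)$ be a configuration $x$ minimizing $\sum_B\sum_{k\notin B}\|m_{Bk}(x)-\hat m_{Bk}\|$, with a fixed rule for ties.

*Step 4: distortion.* By (7) and the triangle inequality,

$$D_\sigma(z,\chi_\sigma(z))\le2\Lambda\sum_B\sum_{k\notin B}\|m_{Bk}(z)-\hat m_{Bk}\|.$$

A pair of scale less than $\alpha r$ joins different blocks with probability $\lesssim\alpha$. These pairs contribute $\lesssim\alpha K$ to the expectation of the double sum. The other pairs contribute at most $\sum_Qe_{Q,\sigma}(v^{(L)})$. By (9) and Lemma 11,

$$\mathbb E_\sigma e_{Q,\sigma}(v^{(L)})\lesssim\frac Lr\sqrt{\frac{w_L^2L^d}{\theta_L}}=\alpha\,w_LL^d.$$

Summing over cubes and scales gives $\mathbb E_\sigma D_\sigma(z,\chi_\sigma(z))\lesssim\alpha K$ for every $z$.

*Step 5: entropy.* For every $z$, the expected total length of the retained codewords is

$$\lesssim\sum_Q\frac Lr\big(1+\theta_L\Delta_Q\big)\lesssim\frac K{r^d}\sum_{\alpha r\le L\le r}\Big(\frac rL\Big)^{d-1}+\frac K{\alpha^2r^d}\max_{\alpha r\le L\le r}\Big(\frac Lr\Big)^{3-d}\lesssim Kr^{-d}\alpha^{-\nu}.$$

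Given $\sigma$, their concatenation in a fixed order is a prefix code that determines $\chi_\sigma(z)$. Its expected length therefore bounds $\mathrm{Ent}(\chi_\sigma(z)|\sigma)$. ∎

### C.2 Main Result

Let $\varepsilon=r^{-d/(\nu+2)}=r^{-d/\max\{4,d+1\}}$ and $\varepsilon_i=\varepsilon\gamma^{-i/2}$. If $\varepsilon_i\le1$, let $(\alpha_i,I_i)$ be the pair given by Lemma 12 with $\alpha=\varepsilon_i$. Otherwise take $(\Lambda\varepsilon_i,0)$, which constant maps achieve. Then

$$\sum_i\gamma^i\alpha_i\lesssim\varepsilon,\qquad\sum_iI_i\lesssim r^{-d}\varepsilon^{-\nu}=\varepsilon^2.$$

Theorem 5(b) gives

$$V^\star-\max_{\sigma,y}\Phi_\sigma(y)\lesssim\varepsilon.\tag{10}$$

Fix a maximizing shift and path, and let each block use a deterministic optimal policy for its MDP. The joint policy is $r$-local, and Theorem 5(a) with $\zeta=0$ completes the proof. ∎

## D Proof of the Lower Bound in Theorem 6

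Both constructions have the following form. The state of agent $k$ consists of a sign $x_k$ and a reward bit, and its action is a sign $a_k$. The signs $x_k$ are drawn independently and uniformly at every time, including time $0$. The reward equals the reward bit. This bit starts at $0$, and at the next step it equals $1$ with probability $\frac12+\eta f_k(x,a)$, where $|f_k|\le4$.

Put $f=\frac1K\sum_kf_k$. An optimal policy maximizes $f(x,\cdot)$ at every step. Keeping only the loss from the first action,

$$V^\star-V^\pi\ge\gamma\eta\Big(\mathbb E\max_af(x,a)-\mathbb Ef(x(0),a(0))\Big).\tag{11}$$

Each $f_k$ below depends on $z_k$ and on at most two signed sums, with a bounded Lipschitz constant. Each sum has weights $O(L^{-d})$ and involves agents within distance $3L$ of $k$. In each model, $L$ takes at most two values.

After clipping the sums to their ranges, we obtain functions $F_k$ and a nonincreasing $\psi$ of total mass $O(\eta)$. The column sums of $C$ are also $O(\eta)$. These constants depend only on $d$. Both assumptions therefore hold for a sufficiently small $\eta>0$ that does not depend on $r$.

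We use Khinchin's inequality: $\mathbb E|\sum_ic_ix_i|\ge\|c\|/\sqrt2$ for independent uniform signs (Szarek, 1976).

### D.1 The Bound $r^{-d/4}$

Let $p\ge100$ be the least integer with $p^2\ge r$, and set $n=3p^2$ and $m=p^d$. Take two cubes $U,U'\subset\mathcal K$ of side $p^2$ at distance greater than $r$. Divide each into $m$ cells of side $p$, so that each cell has $m$ agents.

Let $\xi_i$ and $u_i$ be the averages of $x_k$ and $a_k$ over the $i$-th cell of $U$. Let $v_i$ be the average of $a_k$ over the $i$-th cell of $U'$.

There are vectors $\epsilon_k\in\{\pm1\}^m$, $k\in U'$, such that

$$\frac1{m^2}\sum_{k\in U'}|\langle\epsilon_k,w\rangle|\ge\frac12\|w\|\quad\text{for all }w\in\mathbb R^m.$$

To see this, choose them independently and uniformly. For a unit vector $w$, the left side has mean at least $1/\sqrt2$. By symmetrization and contraction (Boucheron et al., 2013), its largest downward deviation over unit vectors has mean at most $2\sqrt{m/m^2}\le\frac15$.

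Define $f_k=a_k\xi_i$ for $k$ in the $i$-th cell of $U$, and $f_k=-\frac2m|\langle\epsilon_k,u-v\rangle|$ for $k\in U'$. Set $f_k=0$ elsewhere. Since $K=3^dm^2$,

$$3^df\le\frac1m\big(\langle u,\xi\rangle-\|u-v\|\big),$$

with equality when $u=v$.

A centralized policy can set $u_i=v_i=\operatorname{sign}\xi_i$, breaking ties arbitrarily. Hence $3^d\,\mathbb E\max_af\ge\mathbb E|\xi_1|\ge(2m)^{-1/2}$.

Under an $r$-local policy, $v$ is independent of $\xi$ at time $0$, so $\mathbb E\langle v,\xi\rangle=0$. Also $\mathbb E\|\xi\|^2=1$ and $\operatorname{Var}\|\xi\|^2\le2/m$. Thus

$$3^d\,\mathbb Ef\le\frac1m\,\mathbb E\Big[\|u-v\|\big(\|\xi\|-1\big)\Big]\le\frac2{\sqrt m}\,\mathbb E\big|\|\xi\|^2-1\big|\le\frac3m.$$

As $m\ge100$, (11) gives $V^\star-V^\pi\gtrsim m^{-1/2}\asymp r^{-d/4}$.

### D.2 The Bound $r^{-d/(d+1)}$

Let $p$ be the least positive multiple of $32$ such that $M=p^d/16$ satisfies $(M-1)p\ge r$. Then $p^{d+1}\asymp r$. Set $n=2Mp$. Divide $\mathcal K$ into cells of side $p$, and group them into rows of $2M$ cells along the first axis.

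Within a row, let $\xi_i$ and $u_i$ be the averages of $x_k$ and $a_k$ over cell $i$. For $k$ in cell $i$, define

$$f_k=a_k\xi_i\,\mathbf 1\{i\le M\}-|u_i-u_{i+1}|\,\mathbf 1\{i<2M\}.$$

The average of $f_k$ over the row is $\Psi/(2M)$, where $\Psi=\sum_{i\le M}u_i\xi_i-\sum_{i<2M}|u_i-u_{i+1}|$.

Put $S_l=\sum_{i\le\min\{l,M\}}\xi_i$, so that $\mathbb ES_M^2=M/p^d=1/16$. Setting every action in the row to $\operatorname{sign}S_M$ gives $\mathbb E\max_a\Psi\ge1/(4\sqrt2)$.

For any actions, summation by parts gives

$$\Psi=u_{2M}S_M+\sum_{l<2M}\Big[(u_l-u_{l+1})S_l-|u_l-u_{l+1}|\Big].\tag{12}$$

Define $\tilde S_0=0$. Set $\tilde S_l=S_l$ if $|S_l-\tilde S_{l-1}|>1$, and $\tilde S_l=\tilde S_{l-1}$ otherwise. Then $|S_l-\tilde S_l|\le1$, and every nonzero increment of $\tilde S$ exceeds $1$ in absolute value. The sum in (12) is therefore at most

$$\sum_{l<2M}(u_l-u_{l+1})\tilde S_l=\sum_{l<2M}(u_l-u_{2M})(\tilde S_l-\tilde S_{l-1})\le2\sum_l(\tilde S_l-\tilde S_{l-1})^2.$$

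The nonzero increments of $\tilde S$ are increments of the martingale $S$ between successive stopping times. By orthogonality, the last expression has mean at most $2\,\mathbb ES_M^2=1/8$.

The last cell is at distance greater than $r$ from the first $M$ cells. Under an $r$-local policy we thus have $\mathbb E[u_{2M}S_M]=0$ at time $0$, and so $\mathbb E\Psi\le1/8$. Since $1/(4\sqrt2)-1/8>1/20$, averaging over rows in (11) gives

$$V^\star-V^\pi\gtrsim1/M\asymp r^{-d/(d+1)}.$$

Together with D.1, this completes the proof of Theorem 6. ∎

### D.3 The Role of Assumption 2

Let $n>2r$ be even, and let $\tau$ shift the first coordinate by $n/2$ modulo $n$. Consider two further models of the same form.

- With $f_k=a_kx_{\tau(k)}$, the interactions are additive and have bounded total weight. They have no nonincreasing bound whose mass is independent of $n$.
- With $f_k=\frac1K\sum_ja_jx_{\tau(j)}$, all entries of $C$ are $O(\eta/K)$. The influences thus have a nonincreasing bound of bounded mass, but the summands depend on pairs of agents.

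In both models $\max_af=1$, while $\mathbb Ef=0$ at time $0$ under every $r$-local policy. By (11), the error is at least $\gamma\eta$ for every $r$.

## E Proof of Theorem 7

We use the blocks, the penalties and the number $\varepsilon$ of Appendix C. If $n\le r$, we take a single block and skip the choice of path.

### E.1 Computing the Reference Path

Fix $\sigma$. We construct a random, eventually constant path $y$ with

$$\mathbb E\,\Phi_\sigma(y)\ge\max\Phi_\sigma-2\varepsilon.\tag{13}$$

The construction combines a hierarchical dissection (Arora, 1998), exhaustive sampling (Arora et al., 1999) and the sequence form of a strategy (Koller et al., 1994). It has a parameter $\delta$, a negative power of two. In this subsection, constants in $O(\cdot)$ may depend on $r$, but not on $K$ or $\delta$.

By Lemma 9, there is $H=O(1)$ such that fixing $y(t)$ to a default configuration for $t\ge H$ changes $\Phi_\sigma$ by at most $\varepsilon$. Do so, and regard $y_j$ as an element of $\mathcal Z_j^H$.

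Call a pair $(k,j)$ in different blocks a *link*. Define the external field $g_k(y)=\big(\sum_j\phi_{kj}(y_j(t))\big)_{t<H}$, where the sum is over links. Then

$$K\Phi_\sigma(y)=\sum_B\Phi_B\big(y_B,(g_k(y))_{k\in B}\big),$$

where $\Phi_B$ is the expected optimal value of the block's MDP. Through the functions $F_k$, it is defined and computable for arbitrary fields. Block values are $O(1)$, so $\Phi_B$ is $\lambda$-Lipschitz in the fields for the norm $\|g\|_1=\sum_k\|g_k\|$, with $\lambda=O(1)$.

*Step 1: separating the scales.* For $o\in\{1,\dots,1/\delta\}$, put $n_i=r\delta^{-2(o+i/\delta)}$, $i\ge0$. The intervals $[\delta n_i,n_i/\delta)$ are disjoint over all $o$ and $i$. Choose $o$ so that the displacements with length in its intervals have $\psi$-mass at most $\delta\kappa$. Delete the links with these lengths.

Every remaining link has a *class* $i$, defined by its length being less than $\delta n_i$ and, if $i\ge1$, at least $n_{i-1}/\delta$. Let $\kappa_i$ be the $\psi$-mass of the displacements of class $i$.

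Tile $\mathcal K$ by nested cubes of sides $n_0,n_1,\dots$, starting from the lowest corner of the first grid cube that meets $\mathcal K$. Intersect them with $\mathcal K$. Stop at the first level with $\delta n_i>n$. The cubes form a tree of depth $O(\log K)$, whose leaves are unions of blocks.

Delete the links of class $i$ that join different cubes of level $i$. For each displacement, this affects $O(\delta K)$ links. Both deletions together change $K\Phi_\sigma(y)$ by $O(\delta K)$, uniformly in $y$.

For a cube $Q$ of level $i\ge1$, let $g^Q(y)=(g^Q_k(y))_{k\in Q}$ be the field due to its remaining links of class $i$. Put $\psi_{kj}=\psi(|k-j|)$ on these links and $\psi_{kj}=0$ elsewhere. Summing over the children $Q'$ of $Q$,

$$\sum_{Q'}\Big(\sum_{j\in Q'}\psi_{kj}\Big)^2\le\sum_{Q'}|Q'|\sum_{j\in Q'}\psi_{kj}^2\le n_{i-1}^d\,\psi(n_{i-1}/\delta)\,\kappa_i=:\tau_i^2.\tag{14}$$

The numbers $n_{i-1}/\delta$ are distinct powers of two. By (8) and Cauchy–Schwarz, $\sum_i\tau_i\le\delta^{d/2}\kappa$.

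*Step 2: guessing the fields.* For each non-leaf cube $Q$, independently choose one uniformly random agent $j(Q')$ in each child $Q'$. A *label* of $Q$ assigns a value $\tilde y_j\in\mathcal Z_j^H$ to each chosen agent. It defines the guess

$$\hat g^Q_k=\sum_{Q'}|Q'|\,\big(\phi_{k,j(Q')}(\tilde y_{j(Q')}(t))\big)_{t<H},$$

where only remaining links of class $i$ are included. If the label is read from a fixed path $y$, the guess is unbiased. By (14), it then satisfies

$$\mathbb E\|\hat g^Q-g^Q(y)\|_1\le|Q|\sqrt H\tau_i.\tag{15}$$

A label of a leaf assigns $y_j$ to all of its agents. The number of labels of any cube is bounded independently of $K$. We do not require labels of different cubes to agree.

*Step 3: a convex program.* Let $\omega_Q$ be the sequence of labels from the root down to $Q$. A *strategy* draws the labels from the root downward, with the subtrees of the children of $Q$ independent given $\omega_Q$. The leaf labels define a random path $y$.

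A strategy is described by the numbers $p_Q(\omega)=\Pr(\omega_Q=\omega)$. They are nonnegative and sum to one at the root. Summing $p_{Q'}$ over the label of a child $Q'$ gives $p_Q$. Conversely, every solution of these linear constraints defines a strategy. For fixed $\delta$, the number of variables is polynomial in $K$.

Let $\hat g_k$ be the exact field of class $0$ at $k$, plus the guesses of all non-leaf cubes containing $k$. Maximize

$$J(p)=\mathbb E\sum_B\Phi_B\big(y_B,(\hat g_k)_{k\in B}\big)-\lambda\sum_{Q\text{ non-leaf}}\ \sum_\omega\Big\|\mathbb E\big[\mathbf 1\{\omega_Q=\omega\}\big(g^Q(y)-\hat g^Q\big)\big]\Big\|_1.$$

Each summand of the first term depends on the label sequence of a single leaf, so this term is linear in $p$. The expectations inside the norms are also linear in $p$, because $g^Q$ is a sum of functions of single agents. This is therefore a second-order cone program over a polytope of polynomial size. It can be solved to additive accuracy $\delta$ in polynomial time.

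*Step 4: rounding.* Draw $y$ from the computed strategy. Given $\omega_Q$, the contributions of the children to $g^Q(y)$ are independent. By (14),

$$\mathbb E\big\|g^Q(y)-\mathbb E[g^Q(y)\,|\,\omega_Q]\big\|_1\le|Q|\sqrt H\tau_i.$$

The Lipschitz property of $\Phi_B$ and Step 1 then give

$$K\,\mathbb E\Phi_\sigma(y)\ge J(p)-O(\sqrt\delta K).$$

Conversely, let $y^\star$ be the best path with the prescribed tail. The deterministic strategy that reads all labels from $y^\star$ has objective at least

$$K\Phi_\sigma(y^\star)-O(\delta K)-2\lambda\sum_Q\|\hat g^Q-g^Q(y^\star)\|_1.$$

By (15), the last sum has mean $O(\sqrt\delta K)$ over the choices in Step 2. Hence $\mathbb E\Phi_\sigma(y)\ge\Phi_\sigma(y^\star)-O(\sqrt\delta)$. Choosing $\delta$ small enough, independently of $K$, proves (13).

### E.2 Main Result

By (10) and (13), the pair selected in Algorithm 1 satisfies $V^\star-\mathbb E\Phi_\sigma(y)\lesssim\varepsilon$.

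Since $y$ is constant from time $H$, each block faces a finite stationary MDP with state $(\min\{t,H\},s_B)$. Its rewards lie in an interval of length $\Lambda|B|$, and we rescale them to $[0,1]$.

We use Theorem 5.3 in the arXiv version of Agarwal et al. (2021). In a finite MDP with rewards in $[0,1]$ and action set $\mathcal A$, run exact softmax NPG from the uniform policy with step size $\eta$. After $T$ iterations, the error from every initial state is at most

$$\frac{\log|\mathcal A|}{\eta T}+\frac1{(1-\gamma)^2T}.$$

Take any positive $\eta\ge(1-\gamma)^2\log|\mathcal A_B|$. The hypothesis of Theorem 5(a) then holds with $\zeta=2\Lambda/((1-\gamma)^2T)$, and Theorem 7 follows. ∎
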